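\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Net}{\mathcal N}
\newcommand{\Mloc}{\mathcal M^{\mathrm{loc}}_{\mathcal F}}
\newcommand{\MM}{\mathfrak M}
\newcommand{\RR}{\mathfrak R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\B}{\mathrm B}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{d_{\mathrm{KL}}}

\title{Robust Hellinger density estimation over arbitrary convex classes:\\ a sharp log-star law}
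\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study density estimation under squared Hellinger loss from $N$ observations, of which an adversary may replace a fraction $\epsilon$. The class $\F$ is any convex set of densities. We assume no bound on the densities or their ratios, and no regularity of the entropy. Let $\RR_K(N)$ be the smallest $r^2$ such that the minimax risk is at most $r^2+K\epsilon$ for every $\epsilon$, and let $\tau^*$ solve the Le Cam equation for the local Hellinger entropy of $\F$. For every $K$ above an absolute constant, we prove that
\[
(CK)^{-\log^*N}\,\tau^{*2}\lesssim \RR_K(N)\lesssim \tau^{*2},
\]
where $\log^*$ is the iterated logarithm. The upper bound is essentially classical, and our contribution is the converse. The iterated logarithm is necessary: along a sequence of sample sizes, there are convex classes with $\tau^{*2}/\RR_K(N)\gtrsim (K/4)^{(1-o(1))\log^*N}$. The converse fails for star-shaped classes, and it fails under Huber contamination. Without corruption, we show that the risk over any convex class is at least of order $\tau^{*2}\wedge(\tau^*/\sqrt N)$, and that this order is attained by classes with $\tau^*\asymp1$.
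\end{abstract}

\section{Introduction}

The standard way to find the rate of a density estimation problem is to solve the Le Cam equation
\[
\log\Mloc(\tau,c)\asymp N\tau^2,
\]
whose left side is the local Hellinger entropy of the class $\F$. By the work of \citet{LeCam73} and \citet{Birge83,Birge06}, its solution bounds the risk over any class, and the bound is achieved by a robust estimator. The converse is harder. Fano's inequality involves the Kullback--Leibler (KL) divergence, and densities that are close in Hellinger distance can be infinitely far apart in KL divergence.

Recently, \citet{LN25} studied this equation under adversarial corruption. For star-shaped classes of densities bounded above and below, they obtained the risk bound $\tau^{*2}\vee\epsilon$ and showed that the term $\tau^{*2}$ cannot be improved. Boundedness makes the KL divergence comparable to the squared $L_2$ and Hellinger distances. They point out that their lower bound rests on this comparison, and ask what can be proved for other losses.

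In this paper we drop boundedness altogether and work with the Hellinger loss. For clean data the Le Cam equation can then be wrong by a factor $\sqrt N$, even for a convex class. Our main result is that adversarial corruption restores it for every convex class, up to a factor exponential in $\log^*N$, and that such a factor is unavoidable.

Let $(\mathcal X,\mu)$ be a $\sigma$-finite measure space. For nonnegative functions $f,g$ put $h(f,g):=\|\sqrt f-\sqrt g\|_{2}$, with the norm of $L_2(\mu)$. Unless stated otherwise, $\F$ is a convex set of probability densities with Hellinger diameter $d>0$. We write $\B(f,\tau)$ for the set of densities $g$ with $h(f,g)\le\tau$. A set is \emph{$\delta$-separated} if its distinct elements are at Hellinger distance greater than $\delta$.

\begin{definition}[Local metric entropy of $\F$]
Fix $c\ge2$. A \emph{local packing at scale $\tau$} is a finite $\tau/c$-separated subset of $\F\cap\B(f_0,\tau)$, for some $f_0\in\F$. Let $\Mloc(\tau,c)$ be the supremum of the cardinalities of such sets. For real $n>0$, define
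\[
\tau^*(n):=\sup\{\tau>0:\ n\tau^2\le\log\Mloc(\tau,c)\},\qquad \tau^*:=\tau^*(N).
\]
\end{definition}

\begin{definition}[Corruption models]
Let $f\in\F$ and $\epsilon\ge0$. In the \emph{adversarial} model, $\tilde X_1,\dots,\tilde X_N$ are i.i.d.\ from $f$. An adversary who knows $f$ and the sample, and who may randomize, replaces at most $\epsilon N$ of them. We observe the result $X_1,\dots,X_N$. In the \emph{oblivious} model, $X_1,\dots,X_N$ are i.i.d.\ from an arbitrary density $p$ with $\TV(p,f)\le\epsilon$. \emph{Huber's} model allows only $p=(1-\epsilon)f+\epsilon q$, where $q$ is a density and $\epsilon\le1$.
\end{definition}

Fix either the adversarial or the oblivious model. Our results hold for both. The minimax risk is
\[
\MM(N,\epsilon):=\inf_{\hat f}\ \sup_{f\in\F}\ \sup_{\text{corruptions}}\E\,h^2(\hat f,f).
\]
The infimum is over jointly measurable nonnegative functions $\hat f(X_1,\dots,X_N;x)$, which may depend on $\epsilon$. Requiring $\hat f$ to integrate to one would change the risk by a factor of at most four.

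\medskip
\noindent\textit{\textbf{Core Problem:}} Robust estimators come with guarantees of the form $r^2+K\epsilon$. For a given $K$, the best possible $r^2$ is the \emph{robust minimax rate}
\[
\RR_K(N):=\sup_{\epsilon\ge0}\{\MM(N,\epsilon)-K\epsilon\}.
\]
Is it determined by the Le Cam equation for every convex class and every $N$?

\medskip
For $x\ge1$, put $\log^{(0)}x:=x$ and $\log^{(i+1)}x:=1\vee\log(\log^{(i)}x)$. Let $\log^*x$ be the least $i\ge1$ with $\log^{(i)}x=1$. For example, $\log^*N\le4$ for all $N\le10^6$, and $\log^*N\le5$ for all $N\le10^{10^{100}}$. Theorem~\ref{thm:main} states that, for $K$ above an absolute constant,
\[
(C_0K)^{-\log^*N}\,\tau^{*2}\lesssim\RR_K(N)\lesssim\tau^{*2},
\]
with constants that do not depend on $\F$, $N$ or $K$. Theorem~\ref{thm:sharp} shows that the exponent $\log^*N$ is of the correct order.

\begin{remark}
We determine the term $r^2$ of the guarantee, and not $\MM(N,\epsilon)$ at each separate $\epsilon$. The bound $\MM(N,\epsilon)\gtrsim\tau^{*2}$ is in fact false for small $\epsilon$; see Proposition~\ref{prop:needed}.
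\end{remark}

\subsection{Related Literature}

The classical entropy lower bounds of \citet{Birge83} and \citet{YB99} use a comparison between KL divergence and Hellinger distance. Integrability conditions can replace it at the price of logarithmic factors, as in \citet{HO97}. \citet{SN23} proved that local entropy gives the exact rate over bounded convex classes. \citet{LN25} extended this to corrupted data, building on \citet{PN24}. \citet{JPW23} obtained an entropy characterization for classes of Gaussian mixtures by proving the comparison for those classes. \citet{CGR16} gave entropy upper bounds in total variation for Huber's model.

\citet{CLMQZ26} found the worst-case KL rate for mixtures of finitely many arbitrary densities. They show that every compact convex subset of $\mathbb R_+^k$ has $2^{O(k)}$ points such that each of its elements is dominated, up to a constant factor, by one of them. Our Lemma~\ref{lem:dom} also obtains domination from convexity. It allows a small exceptional mass, which the adversary deletes, and its cost is measured by entropy instead of linear dimension.

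\citet{BBKL23} showed that a class learnable in total variation stays learnable under additive contamination, but possibly not under deletion. Our examples borrow two of their ideas: a light component that identifies the distribution, and a search over subsamples to remove additive contamination. \citet{BV24} proved that adaptive and oblivious adversaries are equivalent, at a cost polynomial in the sample size and the logarithm of the domain size. Corollary~\ref{cor:transfer} gives a much smaller cost in our setting.

The paper closest to ours is \citet{LN25}. The main differences are these.
\begin{enumerate}
\item They allow star-shaped classes and need bounded densities. We need convexity and no bounds, so neither setting contains the other.
\item Their entropy lower bound concerns clean data, and corruption enters through a separate two-point argument. Our entropy lower bound is produced by the adversary and is false without it.
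\item Under a condition on the modulus of continuity, they determine the risk at each $\epsilon$. We determine $\RR_K(N)$ up to the stated factor, with no such condition.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:lower} develops the lower bounds, and Section~\ref{sec:upper} gives the estimator. Section~\ref{sec:rate} combines them and presents the examples that show sharpness. Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

\subsection{Notation}
The symbols $\vee$ and $\wedge$ denote maximum and minimum, and logarithms are natural. The constants $C,C_0,C_1,\dots$ and those hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c$, unless stated otherwise. The value of $C$ may change between occurrences. We write $I$ for mutual information, $\KL$ for KL divergence, and $Y^k$ for $(Y_1,\dots,Y_k)$. We use freely that $h^2\le\|\cdot\|_1$, that $\TV\le h$ for densities, and that $h^2$ is convex in each argument. In particular, Hellinger balls are convex. Finally,
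\[
\eta:=\MM(N,0),\qquad D:=1\vee N\eta,\qquad m_*:=\lceil128D\rceil .
\]
The zero estimator has risk one, so $D\le N$.

\section{Main Results}

We begin with some elementary geometry. Part (c) says that constant factors in the sample size change $\tau^*$ only by constant factors.

\begin{lemma}[Geometry of convex classes]\label{lem:geo}\leavevmode
\begin{enumerate}
\item[(a)] If $\sigma\ge\tau^*(n)$ and $f\in\F$, every $2\sigma$-separated subset of $\F\cap\B(f,R)$ has at most $\exp(4nR^2/3)$ elements.
\item[(b)] Let $f,g\in\B(f_0,\tau)$ and $h(f,g)>\tau/b$, where $b\ge1$. For $t\in(0,1]$ put $f_t:=tf+(1-t)f_0$, and define $g_t$ likewise. Then $h(f_t,g_t)>t\tau/(12b^2)$.
\item[(c)] $\tau^*(2n)\le\tau^*(n)\le96c^2\,\tau^*(2n)$.
\item[(d)] $\tau^*(n)^2\ge d^2\wedge\frac{\log2}{n}$ and $\eta\ge\frac18\big(d^2\wedge\frac1{4N}\big)$. If $\tau^2>16c^2\eta$ and $\Mloc(\tau,c)\ge2$, then $N\tau^2\ge1$.
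\end{enumerate}
\end{lemma}

\subsection{Lower Bounds}\label{sec:lower}

Our adversary deletes the observations at which the true density is much larger than a reference density.

\begin{definition}[Truncation]
For densities $f,g$ and $L\ge4$, define the excess mass and the truncated density by
\[
e_L(f,g):=\int f\,\one(f>Lg)\,d\mu,\qquad f_{[L,g]}:=f\,\one(f\le Lg)+e_L(f,g)\,g .
\]
\end{definition}

To sample from $f_{[L,g]}$, draw $X\sim f$ and replace it by a fresh draw from $g$ if $f(X)>Lg(X)$. A replacement occurs with probability $e_L(f,g)$.

\begin{lemma}[KL divergence after truncation]\label{lem:trunc}
We have $e_L(f,g)\le4h^2(f,g)$ and $\KL(f_{[L,g]}\|g)\lesssim h^2(f,g)\log L$.
\end{lemma}

In Lemmas~\ref{lem:fano}--\ref{lem:dom}, $f$ is uniformly distributed on a local packing of cardinality $M$ in $\F\cap\B(f_0,\tau)$. A \emph{reference} is a random density $g$, jointly distributed with $f$, with values in the convex hull of a finite subset of $\B(f_0,\tau)$. Thus $h(f,g)\le2\tau$.

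\begin{lemma}[Fano's inequality under corruption]\label{lem:fano}
Let $\epsilon>0$ and $L\ge4$, and let $g$ be a reference satisfying
\begin{equation}\label{eq:budget}
\E\big[1\wedge (e_L(f,g)/\epsilon)\big]\le1/4 .
\end{equation}
If $\tau^2>16c^2\,\MM(N,\epsilon)$, then $\log M\lesssim I(f;g)+N\tau^2\log L$.
\end{lemma}

The choice $g=f_0$ satisfies \eqref{eq:budget} with $\epsilon=64\tau^2$. This says nothing about $\RR_K(N)$, because a risk of order $\tau^2$ is then absorbed by $K\epsilon$. We need references that work with $\epsilon$ much smaller than $\tau^2$ and that carry little information about $f$. Convexity supplies two.

The first comes from the clean problem. Given $f$, let $\tilde Y_1,\tilde Y_2,\dots$ be i.i.d.\ from $f$. Put $\bar f:=\E f$. Let $q_k(y^k)$ be the posterior mean of $f$ given $\tilde Y^k=y^k$, taken to be $\bar f$ where the marginal density vanishes. Put $g_k(y^k):=(q_k(y^k)+\bar f)/2$.

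\begin{lemma}[The clean risk controls likelihood ratios]\label{lem:key}
Let $m\ge1$ and $k\ge0$ be integers with $m(k+1)\ge N$, and put $u_f:=\sqrt{f+2m\bar f}$. Then
\[
\E\big\|u_f-\E[u_f\mid\tilde Y^k]\big\|_2^2\le2\eta
\qquad\text{and}\qquad
\E\,e_{28m}\big(f,g_k(\tilde Y^k)\big)\le16\eta .
\]
\end{lemma}

The sample $\tilde Y^k$ may itself reveal too much about $f$, so we truncate it one observation at a time.

\begin{lemma}[A reference from a pilot sample]\label{lem:pilot}
Let $k:=\lceil N/m_*\rceil-1$. There is a random vector $Y^k$ with
\[
\PP(Y^k\ne\tilde Y^k)\le1/8,\qquad I(f;Y^k)\lesssim N\tau^2 .
\]
The reference $g_k(Y^k)$ satisfies \eqref{eq:budget} with $L=28m_*$ whenever $\epsilon\ge128\eta$.
\end{lemma}

The second reference comes from an entropy bound at a larger sample size. We average $m$ independent copies of $f$ and round the average to a net. The rounded average nearly dominates every copy up to a factor $4m$, while its information is shared among the $m$ copies.

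\begin{lemma}[A reference from a rounded mixture]\label{lem:dom}
For every integer $m\ge1$ there is a reference $g$ with
\[
I(f;g)\le\tfrac43N\tau^2,\qquad \E\,e_{4m}(f,g)\le16\,\tau^*(mN)^2 .
\]
\end{lemma}

Inserting the two references into Lemma~\ref{lem:fano} gives the following.

\begin{proposition}[From $m$ to $\log m$]\label{prop:step}
There is a constant $C_1$ such that, with $\ell(m):=\lceil C_1\log(28m)\rceil$, the inequality
\[
\tau^*\big(\ell(m)N\big)^2\le16c^2\,\MM(N,\epsilon)
\]
holds in each of the following cases:
\begin{enumerate}
\item[(i)] $m=m_*$ and $\epsilon\ge128\eta$;
\item[(ii)] $m\ge1$ is any integer and $\epsilon\ge64\,\tau^*(mN)^2$.
\end{enumerate}
\end{proposition}

The conclusion has the same form as the hypothesis of (ii). We can therefore iterate, and each round takes one more logarithm.

\begin{theorem}[Lower bound under corruption]\label{thm:iter}
Let $\F$ be convex. Put $C_0:=1024c^2$, $\epsilon_0:=0$ and $\epsilon_{i+1}:=C_0\,\MM(N,\epsilon_i)$. Then, uniformly in $i\ge1$,
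\[
\tau^*\big(N\log^{(i)}D\big)^2\lesssim\epsilon_{i+1}.
\]
\end{theorem}

The pilot sample also shows how much of the Le Cam equation survives without an adversary.

\begin{theorem}[Lower bound without corruption]\label{thm:clean}
For every convex $\F$ and every $N\ge1$,
\[
\MM(N,0)\gtrsim\tau^{*2}\wedge\frac{\tau^*}{\sqrt N}.
\]
\end{theorem}

\subsection{Upper Bound}\label{sec:upper}

We use the tournament of \citet{Birge06} with the bounded test statistic of \citet{BB18}. This part contains no new idea, and we prove it for completeness. For densities $g,g'$ put
\[
\psi_{g,g'}:=\frac{\sqrt{g'}-\sqrt g}{\sqrt{g'}+\sqrt g}\in[-1,1],\qquad 0/0:=0 .
\]
Write $g\preceq g'$ if $\sum_{i\le N}\psi_{g,g'}(X_i)\ge0$. For a finite set $\Net$ of densities, let
\[
T(g):=\max\{h(g,g'):g'\in\Net,\ g\preceq g'\},
\]
and let $\nu^*$ be the first minimizer of $T$ on $\Net$ in a fixed order.

\begin{lemma}[Risk of the tournament]\label{lem:tour}
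Suppose that $\log|\Net\cap\B(g,R)|\le NR^2/3200$ for all $g\in\Net$ and $R\ge\rho$. Let the data be $N$ i.i.d.\ draws from any density $p$, of which at most $\epsilon N$ are replaced. Then, with an absolute constant,
\[
\E\,h^2(\nu^*,p)\lesssim\min_{g\in\Net}h^2(p,g)+\epsilon+\rho^2+1/N .
\]
\end{lemma}

\begin{theorem}[Upper bound for $\nu^*$]\label{thm:upper}
Let $\F$ be convex, and let $\Net$ be a maximal $2\tau^*(N/5000)$-separated subset of $\F$. There is an absolute constant $K_0\ge8$ such that, for every $\epsilon\ge0$, the risk of $\nu^*$ is at most $C\tau^{*2}+K_0\epsilon$ in both the adversarial and the oblivious model.
\end{theorem}

\subsection{Minimax Rate}\label{sec:rate}

We can now state the main result.

\begin{theorem}[Robust minimax rate]\label{thm:main}
Let $\F$ be any convex class of densities, let $N\ge1$ and let $K\ge K_0$. In both the adversarial and the oblivious model,
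\[
(C_0K)^{-\log^*D}\,\tau^{*2}\lesssim\RR_K(N)\lesssim\tau^{*2}.
\]
More generally, $\RR_K(N)\gtrsim(C_0K)^{-i}\,\tau^*(N\log^{(i)}D)^2$ for every $i\ge1$. Both statements remain true with $N$ in place of $D$.
\end{theorem}

Applying the lower bound in one model and Theorem~\ref{thm:upper} in the other gives the next statement at once.

\begin{corollary}[From oblivious to adversarial corruption]\label{cor:transfer}
Let $\F$ be convex and $K\ge K_0$. Suppose that $\MM(N,\epsilon)\le r^2+K\epsilon$ for all $\epsilon$ in the oblivious model. Then, for any $i\ge1$, the estimator $\nu^*$ based on $\lceil N\log^{(i)}N\rceil$ observations has risk at most $C(C_0K)^ir^2+K_0\epsilon$ for all $\epsilon$ in the adversarial model.
\end{corollary}

For rates that decay like a power of $N$, or like a power of $\log N$, the iterated logarithm disappears.

\begin{corollary}[Exact order for regular rates]\label{cor:reg}
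Let $\F$ be convex, $K\ge K_0$ and $\kappa,a>0$. Suppose either that $\tau^*(mN)^2\le\kappa m^{-a}\tau^{*2}$ for all integers $m\ge1$, or that $\tau^{*2}\le\kappa\,\tau^*(N\log^{(1)}N)^2$. Then $\RR_K(N)\asymp\tau^{*2}$, with constants depending only on $c,K,\kappa,a$.
\end{corollary}

In general it does not disappear. Our example is a missing data model, in which each observation is a random block of a fresh binary string.

\begin{definition}[Block classes]
Let $J\ge1$ and $\lambda\ge2$, and let $1=b_0<b_1<\dots<b_J=N$ be powers of two. Put $w_j:=\lambda^{-j}/\sum_{i=0}^J\lambda^{-i}$. At \emph{level} $j\in\{0,\dots,J\}$, split $\{1,\dots,N\}$ into consecutive blocks of length $b_j$. The sample space consists of the triples $(j,A,y)$, where $A$ is a block of level $j$ and $y\in\{0,1\}^A$, with counting measure. The \emph{block class} consists of the densities
\[
f_\pi(j,A,y):=w_j\,\frac{b_j}{N}\,\pi\{\omega:\omega_A=y\},
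\]
where $\pi$ ranges over all distributions on $\{0,1\}^N$. It is convex, since $f_\pi$ is linear in $\pi$.
\end{definition}

Level $0$ has most of the mass and too much entropy to be estimated accurately from its own observations. When the $b_j$ grow like a tower, each level can instead be estimated from the next, lighter one. There is room for about $\log^*N$ levels, and each saves a factor $\lambda$.

\begin{lemma}[Risk over block classes]\label{lem:block}
Every block class has $\tau^*\asymp1$ and, for all $\epsilon\ge0$,
\[
\MM(N,\epsilon)\le2\lambda^{-J}+2\lambda\sum_{j=0}^{J-1}\frac{2^{b_j}}{b_{j+1}}+4\lambda\epsilon .
\]
\end{lemma}

\begin{theorem}[The iterated logarithm is necessary]\label{thm:sharp}
Fix $K\ge8$. There are a sequence of sample sizes $N\to\infty$ and convex classes $\F_N$ on finite sample spaces such that, in both the adversarial and the oblivious model,
\[
\RR_K(N)\lesssim(K/4)^{-(1-o(1))\log^*N}\,\tau^{*2}.
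\]
\end{theorem}

Finally, Theorem~\ref{thm:main} needs both the ability to delete observations and convexity. Part (a) below also shows that Theorem~\ref{thm:clean} is attained.

\begin{proposition}[The hypotheses are needed]\label{prop:needed}\leavevmode
\begin{enumerate}
\item[(a)] For every power of two $N\ge4$, there is a convex class with $\tau^*\asymp1$ and $\MM(N,0)\le6/\sqrt N$. Its minimax risk in Huber's model is at most $C(\sqrt{(\log N)/N}+\epsilon)$ for every $\epsilon\in[0,1]$.
\item[(b)] There is a star-shaped class with $\tau^*(N)\ge1$ and $\MM(N,\epsilon)\le4/N+4\epsilon$ for all $N$ and $\epsilon$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:disc}

Over a convex class, an estimator can beat the Le Cam equation by relying on a few very informative observations. Our results measure what this can gain. With clean data, a risk of $D/N$ is possible only if $N\tau^{*2}\lesssim D^2$. If the risk must also grow at most like $K\epsilon$ under corruption, the gain is at most of order $(C_0K)^{\log^*N}$. The tournament estimator is therefore nearly optimal among robust procedures for every convex class and every sample size.

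Several questions remain. The base of the exponential is known only to lie between $K/4$ and $C_0K$. We do not determine $\MM(N,\epsilon)$ for $\epsilon\gg\tau^{*2}$, where the modulus of continuity studied by \citet{LN25} matters. Proposition~\ref{prop:needed}(b) shows that unbounded star-shaped classes need a different measure of complexity. We make no claim about computation.

\appendix

\section{Minimax Lower Bounds}

We use Fano's inequality in the following form. If $f$ is uniform on $M$ points and can be recovered from $W$ with error probability at most $1/2$, then
\begin{equation}\label{eq:fano}
\log M\le2I(f;W)+2\log2 .
\end{equation}
We also use that $I(f;W\mid V)\le\E\,\KL(P_{W\mid f,V}\|Q_V)$ for any distribution $Q_V$ that depends only on $V$.

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(d) The distance $h$ is continuous along segments. So for each $\tau\in(0,d)$ there are $f,g\in\F$ with $h(f,g)=\tau$, and $\Mloc(\tau,c)\ge2$. This gives the first bound, and in particular $\tau^*(n)>0$. If also $\tau^2\le1/(4N)$, the $N$-fold products of $f$ and $g$ are at total variation distance at most $\sqrt N\tau\le1/2$. Since $h^2(\hat f,f)+h^2(\hat f,g)\ge\tau^2/2$, the two risks sum to at least $\tau^2/4$. This gives the second bound. Under the hypotheses of the last claim,
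\[
2c^2\Big(d^2\wedge\frac1{4N}\Big)<\tau^2<c^2d^2 .
\]
The minimum must therefore equal $1/(4N)$, and $N\tau^2>c^2/2\ge1$.

(a) If $R>\sigma$, then $\log\Mloc(R,c)<nR^2$. A maximal local packing then covers $\F\cap\B(f,R)$ by at most $e^{nR^2}$ balls of radius $R/c$ with centres in $\F$. Repeat inside each ball until the radius is at most $\sigma$. The logarithm of the number of balls is at most $nR^2\sum_{i\ge0}c^{-2i}\le4nR^2/3$. Each ball contains at most one point of a $2\sigma$-separated set.

(b) Put $u=\sqrt f$, $v=\sqrt g$, $z=\sqrt{f_0}$, $\theta=1/(2b+1)$ and $E=\{u\vee v\ge\theta z\}$. Outside $E$ we have $|u-v|\le\theta z\le|z-u|/(2b)$. Hence $\|(u-v)\one_E\|_2>\tau/b-\tau/(2b)=\tau/(2b)$. On $E$, both $\sqrt{f_t}$ and $\sqrt{g_t}$ are at most $(u\vee v)/\theta$. Since $f_t-g_t=t(u-v)(u+v)$, it follows that $|\sqrt{f_t}-\sqrt{g_t}|\ge t\theta|u-v|/2$ on $E$. Thus $h(f_t,g_t)>t\tau/(4b(2b+1))\ge t\tau/(12b^2)$.

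(c) The first inequality is clear. Suppose that $n\tau^2\le\log\Mloc(\tau,c)$. Take a local packing in $\B(f_0,\tau)$ with at least $e^{n\tau^2}$ elements, and apply (b) with $t=1/4$. By convexity of $\F$ and of $h^2$, the image lies in $\F\cap\B(f_0,\tau/2)$. It is $2\sigma$-separated for $\sigma=\tau/(96c^2)$. If $\sigma\ge\tau^*(2n)$, then (a) would bound its cardinality by $e^{2n\tau^2/3}$, a contradiction. So $\tau<96c^2\tau^*(2n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
On $\{f>4g\}$ we have $(\sqrt f-\sqrt g)^2\ge f/4$, which gives the first claim. Hence $h^2(f_{[L,g]},f)\le2e_L(f,g)\le8h^2(f,g)$, and so $h(f_{[L,g]},g)\le4h(f,g)$. Also $f_{[L,g]}\le(L+1)g$. Now we use the standard inequality
\[
t\log t-t+1\le C\big(1+\log(t\vee1)\big)(\sqrt t-1)^2,\qquad t\ge0 .
\]
It holds because the ratio of the two sides extends continuously to $[0,\infty)$ and has a finite limit at infinity. Put $t=f_{[L,g]}/g$ and integrate against $g$.
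\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fano}]
We may assume $M\ge2$. Since $\MM(N,\epsilon)\ge\eta$, Lemma~\ref{lem:geo}(d) gives $N\tau^2\ge1$. Given $(f,g)$, draw $\tilde X^N$ i.i.d.\ from $f$. Apply the replacement rule to obtain $W^N$, which is i.i.d.\ from $f_{[L,g]}$.

In the adversarial model, let $X^N=W^N$ if at most $\epsilon N$ points were replaced. In the oblivious model, let $X^N=W^N$ if $e_L(f,g)\le\epsilon$. Otherwise let $X^N=\tilde X^N$. For each value of $(f,g)$ this is an admissible corruption. By Markov's inequality, $\PP(X^N\ne W^N\mid f,g)\le1\wedge(e_L(f,g)/\epsilon)$ in both models. So $\PP(X^N\ne W^N)\le1/4$.

Take an estimator whose maximal risk is less than $\tau^2/(16c^2)$, and output the point of the packing nearest to it. An error requires $h(\hat f,f)\ge\tau/(2c)$. The error probability is therefore at most $1/4$ on input $X^N$, and at most $1/2$ on input $W^N$. By Lemma~\ref{lem:trunc},
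\[
I(f;W^N)\le I(f;g)+N\,\E\,\KL(f_{[L,g]}\|g)\le I(f;g)+CN\tau^2\log L .
\]
Now apply \eqref{eq:fano}, and absorb $2\log2$ using $N\tau^2\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
\emph{Step 1: a random mixture.} Let $f_1,\dots,f_{2m}$ be independent copies of $f$, and let $F:=\frac1{2m}\sum_jf_j$. By convexity, $F\in\F$. Attach to each $f_j$ its own stream of i.i.d.\ draws, and let $S_j$ be the first $k$ of them. Draw $N$ independent uniform labels in $\{1,\dots,2m\}$, and for each label read the next unused draw of that stream. Given the $f_j$, this produces $N$ i.i.d.\ observations from $F$. Let $\hat F$ be any estimator based on them.

Condition on the labels. At most $N/(k+1)\le m$ labels occur more than $k$ times. So there is a set $G$ of $m$ indices $j$ for which $\hat F$ uses stream $j$ only through $S_j$.

\emph{Step 2: projection.} We use the projection method of \citet{Hajek68}. Fix $x\in\mathcal X$ and put
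\[
Z:=\sqrt{2mF(x)},\qquad \hat Z:=\sqrt{2m\hat F(x)},\qquad
\phi(a):=\E\sqrt{a+R},\qquad R:=\sum_{j=2}^{2m}f_j(x).
\]
For $j\in G$, let $U_j:=\phi(f_j(x))-\E[\phi(f_j(x))\mid S_j]$. These variables are bounded, independent and centred, with common variance
\[
v(x):=\E\Var\big(\phi(f(x))\mid\tilde Y^k\big).
\]
We claim that $\E(Z-\hat Z)^2\ge mv(x)$. We may assume that $\hat Z$ is square integrable. The variable $U_j$ has mean zero given $S_j$ and all the other components and streams, so $\E U_j\hat Z=0$. Also $\E[Z\mid f_j,S_j]=\phi(f_j(x))$, so $\E U_jZ=v(x)$. The claim follows from
\[
0\le\E\Big(Z-\hat Z-\sum_{j\in G}U_j\Big)^2=\E(Z-\hat Z)^2-mv(x).
\]
Integrating over $x$ and the labels gives $\E h^2(\hat F,F)\ge\frac12\int v\,d\mu$. Since $\hat F$ was arbitrary,
\begin{equation}\label{eq:v}
\int v\,d\mu\le2\eta .
\end{equation}

\emph{Step 3: removing $\phi$.} For $a\ge a'\ge0$, the map $r\mapsto\sqrt{a+r}-\sqrt{a'+r}$ is convex and nonincreasing. Since $\E R\le2m\bar f(x)$, Jensen's inequality gives
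\[
\phi(a)-\phi(a')\ge\sqrt{a+z}-\sqrt{a'+z}\qquad\text{for all }z\ge2m\bar f(x).
\]
A variance is half the mean squared difference of two independent copies. So for every $\tilde Y^k$-measurable $z\ge2m\bar f(x)$,
\begin{equation}\label{eq:var}
\E\Var\big(\sqrt{f(x)+z}\mid\tilde Y^k\big)\le v(x).
\end{equation}
The choice $z=2m\bar f(x)$ and \eqref{eq:v} give the first assertion.

For the second, take $z=4mg_k(\tilde Y^k)(x)$ and $q=q_k(\tilde Y^k)(x)$. Then $z\ge2m\bar f(x)$ and $z\ge q$. On $\{f(x)>7z\}$ we have $q+z\le(f(x)+z)/4$, so
\[
f(x)\one(f(x)>7z)\le4\big(\sqrt{f(x)+z}-\sqrt{q+z}\big)^2 .
\]
Every nonnegative variable $V$ with finite mean satisfies
\[
\E(\sqrt V-\sqrt{\E V})^2=2\sqrt{\E V}\,(\sqrt{\E V}-\E\sqrt V)\le2\Var\sqrt V .
\]
Apply this to $V=f(x)+z$ given $\tilde Y^k$, and use \eqref{eq:var}. We obtain $\E f(x)\one(f(x)>7z)\le8v(x)$. Integrate over $x$ and use \eqref{eq:v}.
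\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
For $0\le i<k$ put $L_i:=28\lceil N/(i+1)\rceil$. Construct $Y_{i+1}$ from $\tilde Y_{i+1}$ by the replacement rule, with threshold $L_i$ and density $g_i(Y^i)$. Given $(f,Y^i)$, the variable $Y_{i+1}$ then has density $f_{[L_i,g_i(Y^i)]}$.

If the first replacement occurs at step $i+1$, then $Y^i=\tilde Y^i$. Lemma~\ref{lem:key} therefore gives
\[
\PP(Y^k\ne\tilde Y^k)\le\sum_{i<k}\E\,e_{L_i}\big(f,g_i(\tilde Y^i)\big)\le16k\eta\le\frac{16N\eta}{m_*}\le\frac18 .
\]
Each $g_i(Y^i)$ lies in the convex hull of the packing, so it is within $2\tau$ of $f$. By the chain rule and Lemma~\ref{lem:trunc},
\[
I(f;Y^k)\lesssim\tau^2\sum_{i<k}\log L_i\le\tau^2\sum_{j=1}^N\log\frac{56N}{j}\le N\tau^2\log(56e).
\]
Finally, $m_*(k+1)\ge N$. By Lemma~\ref{lem:key} again, for $\epsilon\ge128\eta$,
\[
\E\Big[1\wedge\frac{e_{28m_*}(f,g_k(Y^k))}{\epsilon}\Big]\le\PP(Y^k\ne\tilde Y^k)+\frac{16\eta}{\epsilon}\le\frac14 . \qedhere
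\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Put $\sigma:=\tau^*(mN)$, and let $\Net$ be a maximal $2\sigma$-separated subset of the convex set $\F\cap\B(f_0,\tau)$. Lemma~\ref{lem:geo}(a) gives $\log|\Net|\le\frac43mN\tau^2$. Let $f_1=f,f_2,\dots,f_m$ be independent copies of $f$, with average $F$. Let $g$ be the first point of $\Net$ with $h(F,g)\le2\sigma$. It is a symmetric function of $f_1,\dots,f_m$.

By symmetry and the superadditivity of information for independent variables,
\[
mI(f;g)=\sum_{j=1}^mI(f_j;g)\le I(f_1,\dots,f_m;g)\le\log|\Net| .
\]
This proves the first bound. Since $f_1\le mF$, we have $\{f_1>4mg\}\subseteq\{F>4g\}$. By symmetry and Lemma~\ref{lem:trunc},
\[
\E\,e_{4m}(f,g)\le\E\int f_1\one(F>4g)\,d\mu=\E\int F\,\one(F>4g)\,d\mu\le4\,\E h^2(F,g)\le16\sigma^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
In both cases $\epsilon>0$, by Lemma~\ref{lem:geo}(d). Take any $\tau$ with $\tau^2>16c^2\MM(N,\epsilon)$ and any local packing at scale $\tau$. There is a reference with $I(f;g)\lesssim N\tau^2$ that satisfies \eqref{eq:budget} for $L=28m$. It is given by Lemma~\ref{lem:pilot} in case (i), and by Lemma~\ref{lem:dom} in case (ii), since $e_{28m}\le e_{4m}$. Lemma~\ref{lem:fano} now gives $\log\Mloc(\tau,c)\le CN\tau^2\log(28m)$. If $C_1>C$, this is less than $\ell(m)N\tau^2$. As this holds for every such $\tau$, the claim follows from the definition of $\tau^*(\cdot)$.
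\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
Put $\ell_0:=m_*$ and $\ell_{i+1}:=\ell(\ell_i)$. We claim that
\[
64\,\tau^*(\ell_iN)^2\le\epsilon_{i+1},\qquad i\ge1 .
\]
For $i=1$ this is case (i) of Proposition~\ref{prop:step}, because $\epsilon_1=C_0\eta\ge128\eta$. If the claim holds for $i$, then case (ii) with $m=\ell_i$ and $\epsilon=\epsilon_{i+1}$ gives it for $i+1$.

Choose $C_2\ge129$ so large that $C_1\log(28C_2)+C_1+1\le C_2$. If $m\le C_2y$ and $y\ge1$, then $\ell(m)\le C_2(1\vee\log y)$. Since $\ell_0\le C_2D$, induction gives $\ell_i\le C_2\log^{(i)}D$. Hence $64\,\tau^*(C_2N\log^{(i)}D)^2\le\epsilon_{i+1}$. Lemma~\ref{lem:geo}(c) removes the factor $C_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
Put $m=m_*$ and $k=\lceil N/m\rceil-1$. Let $\tau^2>60000c^4m\eta$, and take a local packing at scale $\tau$ with $M\ge2$ elements. By Lemma~\ref{lem:geo}(d), $N\tau^2\ge1$.

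The packing lies in $\B(\bar f,2\tau)$. With $t=1/(2m+1)$ we have $u_f=t^{-1/2}\sqrt{tf+(1-t)\bar f}$. Apply Lemma~\ref{lem:geo}(b) with centre $\bar f$, radius $2\tau$ and $b=2c$. It shows that the functions $u_f$ are at mutual $L_2$ distances greater than $\delta:=\sqrt t\,\tau/(24c^2)$.

Estimate $f$ by the point of the packing whose $u_f$ is nearest to $\E[u_f\mid\tilde Y^k]$. By Lemma~\ref{lem:key} and Markov's inequality, the error probability is at most
\[
8\eta/\delta^2\le13824\,c^4m\eta/\tau^2\le1/4 .
\]
Applied to the vector $Y^k$ of Lemma~\ref{lem:pilot}, the same rule errs with probability at most $3/8$. So \eqref{eq:fano} gives $\log M\lesssim N\tau^2$.

It follows that $\tau^*(CN)^2\le60000c^4m\eta$. By Lemma~\ref{lem:geo}(c), $\tau^{*2}\lesssim D\eta=\eta\vee N\eta^2$, which is the assertion.
\end{proof}

\section{Minimax Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
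Let $g\in\Net$ be nearest to $p$, and put $R_0:=4h(p,g)\vee\sqrt{32\epsilon}\vee\rho$. Fix $g'\in\Net$ with $\Delta:=h(g,g')\ge R_0$. Write $\psi=\psi_{g,g'}$, $a=\sqrt g$, $b=\sqrt{g'}$, $u=\sqrt p$ and $w=(a+b)/2$. Then $2\psi w=b-a$ and $\int\psi w^2\,d\mu=0$. Therefore
\begin{align*}
\int\psi\,p\,d\mu&=\int\psi\,(u-w)^2\,d\mu+\langle b-a,u-w\rangle\\
&\le\|u-w\|_2^2+\langle b-a,u-w\rangle=\|u-a\|_2^2-\frac{\Delta^2}4\le-\frac{3\Delta^2}{16}.
\end{align*}
Also $\|\psi u\|_2\le\|\psi a\|_2+\|u-a\|_2\le5\Delta/4$.

Corruption changes $\sum_i\psi(\tilde X_i)$ by at most $2\epsilon N\le N\Delta^2/16$. We use $e^y\le1+y+y^2$ for $|y|\le1$, and Chernoff's bound with parameter $\theta=1/25$:
\[
\PP(g\preceq g')\le\exp\Big(\frac{N\Delta^2}{16}(\theta-3\theta+25\theta^2)\Big)=e^{-N\Delta^2/400}.
\]
For $R>R_0$, the shell $2^iR\le h(g,g')<2^{i+1}R$ contains at most $\exp(4^iNR^2/800)$ points of $\Net$. Hence
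\[
\PP(T(g)\ge R)\le\sum_{i\ge0}e^{-4^iNR^2/800},\qquad\text{and so}\qquad \E\,T(g)^2\le R_0^2+\frac{3200}{3N}.
\]
At least one of $g\preceq\nu^*$ and $\nu^*\preceq g$ holds, so $h(\nu^*,g)\le T(g)\vee T(\nu^*)=T(g)$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:geo}(a), $\Net$ is finite and satisfies the hypothesis of Lemma~\ref{lem:tour} with $\rho=0$. By maximality and Lemma~\ref{lem:geo}(c), every $f\in\F$ is within $2\tau^*(N/5000)\lesssim\tau^*$ of $\Net$. In the adversarial model, apply Lemma~\ref{lem:tour} with $p=f$. In the oblivious model, apply it with no replaced points, and use $h^2(p,f)\le2\epsilon$. In both cases the risk is at most $C(\tau^{*2}+1/N)+K_0\epsilon$, with $K_0$ absolute.

Lemma~\ref{lem:geo}(d) removes the term $1/N$. If $d^2\ge1/N$, then $1/N\lesssim\tau^{*2}$. Otherwise the loss is at most $d^2\lesssim\tau^{*2}$, because $\nu^*\in\F$.
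\end{proof}

\section{Minimax Rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. The sequence of Theorem~\ref{thm:iter} satisfies $\epsilon_{i+1}\le C_0(\RR_K(N)+K\epsilon_i)$. Hence
\[
\tau^*(N\log^{(i)}D)^2\lesssim\epsilon_{i+1}\le2C_0(C_0K)^i\,\RR_K(N).
\]
For $i=\log^*D$ the left side is $\tau^{*2}$. Since $D\le N$, replacing $D$ by $N$ only weakens the bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Under the second hypothesis, take $i=1$ in Theorem~\ref{thm:main}. Under the first, apply Proposition~\ref{prop:step}(ii) with $\epsilon=64\tau^*(mN)^2$. Iterating Lemma~\ref{lem:geo}(c) gives $\tau^*(\ell N)^2\ge(2\ell)^{-C}\tau^{*2}$ for $\ell\ge1$. Hence
\[
\RR_K(N)\ge\Big(\frac{(2\ell(m))^{-C}}{16c^2}-64K\kappa m^{-a}\Big)\tau^{*2}.
\]
Since $\ell(m)$ grows logarithmically, the bracket is positive for some $m$ depending only on $c,K,\kappa,a$.
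\end{proof}

The examples use two simple facts. First, if $V$ is binomial with parameters $n$ and $q>0$, then
\begin{equation}\label{eq:bin}
\E\big(\sqrt{V/n}-\sqrt q\big)^2\le\E(V/n-q)^2/q\le1/n ,
\end{equation}
and the bound $1/n$ is trivial for $q=0$. Second, in both the adversarial and the oblivious model, the data can be coupled with a clean sample so that the two differ in at most $\epsilon N$ positions on average.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. So there are at least $e^{N/8}$ strings at mutual Hamming distances greater than $N/4$. Take $\pi$ to be the point masses at these strings. Since $w_0\ge1/2$, level $0$ alone shows that the resulting densities are $1/2$-separated. They lie in a ball of radius $\sqrt2$. If $\tau^*(N/24)\le1/4$, Lemma~\ref{lem:geo}(a) would give $N/8\le N/9$. Thus $\tau^*(N/24)>1/4$, and $\tau^*\gtrsim1$ by Lemma~\ref{lem:geo}(c). Also $\tau^*\le cd\le c\sqrt2$.

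We estimate each level from the next. For $j<J$, let $V(j,A,y)$ count the observations $(j+1,A',y')$ with $A\subseteq A'$ and $y'_A=y$. Put
\[
\hat f(j,A,y):=\gamma_j\,\frac{V(j,A,y)}N,\qquad\gamma_j:=\frac{\lambda b_j}{b_{j+1}},
\]
and put $\hat f:=0$ on level $J$. For clean data, $V(j,A,y)$ is binomial with parameters $N$ and $f_\pi(j,A,y)/\gamma_j$. By \eqref{eq:bin}, each of the $2^{b_j}N/b_j$ points of level $j$ contributes at most $\gamma_j/N$ to the risk. Level $J$ contributes $w_J\le\lambda^{-J}$. The clean risk is therefore at most $\lambda^{-J}+\lambda\sum_{j<J}2^{b_j}/b_{j+1}$.

The estimator is a sum over observations, and each observation contributes total mass at most $\lambda/N$. So corruption moves $\hat f$ by at most $2\lambda\epsilon$ in expected $L_1$ norm, and hence in expected squared Hellinger distance. The lemma follows from the triangle inequality and $(x+y)^2\le2x^2+2y^2$.
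\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\lambda=K/4$. For each $J\ge2$, let $b_1$ be the least power of two with $b_1\ge4\lambda^{J+1}$. Put $b_{j+1}:=4^{b_j}$ for $1\le j<J$, and $N:=b_J$. Then
\[
\sum_{j=0}^{J-1}\frac{2^{b_j}}{b_{j+1}}=\frac2{b_1}+\sum_{j=1}^{J-1}2^{-b_j}\le\frac4{b_1}\le\lambda^{-J-1}.
\]
By Lemma~\ref{lem:block}, $\RR_K(N)\le4\lambda^{-J}\lesssim\lambda^{-J}\tau^{*2}$.

For $j\ge1$ we have $\log(2b_{j+1})\le2b_j$, so $\log^*N\le J-1+\log^*(2b_1)$. Since $b_1<8\lambda^{J+1}$, the last term is $o(J)$ as $J\to\infty$. Hence $J\ge(1-o(1))\log^*N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
(a) Take the block class with $J=1$ and $\lambda=\sqrt N$. Lemma~\ref{lem:block} gives $\tau^*\asymp1$ and $\MM(N,0)\le6/\sqrt N$.

For Huber's model we may assume that $\epsilon\le1/2$ and that $N$ is large, since the bound is otherwise trivial. Put $s:=\lceil\sqrt{N/\log N}\rceil$. An observation of level $1$ is a complete string. For every choice of $s$ such observations from the first half of the sample, form their empirical distribution $\pi'$ and put $f_{\pi'}$ in $\Net$. If there is no such choice, let $\Net$ consist of one fixed member of the class. Then $|\Net|\le N^s$.

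The number of uncontaminated level $1$ observations in the first half is binomial, with mean at least $\sqrt N/8\ge2s$. By Chebyshev's inequality, it is less than $s$ with probability at most $32/\sqrt N$. Given that it is at least $s$, the first $s$ of these strings are i.i.d.\ from $\pi$. By \eqref{eq:bin}, their empirical distribution $\hat\pi$ satisfies $\E h^2(f_{\hat\pi},f_\pi)\le2/s+2w_1$, where the two terms come from levels $0$ and $1$. Thus
\[
\E\min_{g\in\Net}h^2(f_\pi,g)\lesssim\frac1s+\frac1{\sqrt N}.
\]
Run the tournament over $\Net$ on the second half of the sample. Conditionally on the first half, Lemma~\ref{lem:tour} applies with sample size $N/2$, no replaced points and $\rho^2=6400\,s(\log N)/N$. The sampling density $p$ satisfies $h^2(p,f_\pi)\le2\epsilon$. The risk is therefore at most
\[
C\Big(\frac1s+\frac1{\sqrt N}+\frac{s\log N}{N}+\epsilon\Big)\lesssim\sqrt{\frac{\log N}N}+\epsilon .
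\]

(b) On $\{0,1,2,\dots\}$, let $\delta_i$ be the point mass at $i$, and take
\[
\F=\{(1-t)\delta_0+t\delta_i:\ t\in[0,1],\ i\ge1\}.
\]
This class is star-shaped about $\delta_0$. The $\delta_i$ are at mutual distance $\sqrt2$, so $\Mloc(\sqrt2,c)=\infty$ and $\tau^*(N)\ge\sqrt2$ for all $N$. Each member of $\F$ has at most two atoms. By \eqref{eq:bin}, the empirical distribution has clean risk at most $2/N$. Corruption moves it by at most $2\epsilon$ in expected $L_1$ norm. Its risk is therefore at most $4/N+4\epsilon$.
\end{proof}

\end{document}
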